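\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{times}

\def\x{\mathbf{x}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\B{\mathcal{B}}
\def\H{\mathcal{H}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\rto{\rightharpoonup}
\def\sumi{\sum_{i=1}^N}

\begin{document}

\title{Regularization Is Universal for Stable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine when a continuous regression function, or any feature of it, can be recovered from noisy labels in a prescribed metric. For every Borel class of continuous functions on a compact domain there is a dichotomy. Either one penalized least squares rule, applied to local averages of the residuals, converges almost surely for every design that keeps exploring the domain, including adaptive designs; or, for a generic marginal distribution, no algorithm converges, even if it knows the marginal and receives iid bounded data. An explicit topological condition decides which case occurs. For convergence in the norm of a separable Banach space, the condition reduces to one inequality, recovery from noisy labels is possible exactly when recovery from exact labels is, and the penalty can be taken to be the square of an equivalent norm. We also identify exactly the Banach spaces for which the ordinary regularized risk functional can be made stable. Finite capacity turns out to be neither necessary nor sufficient for the existence of a stable algorithm.
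\end{abstract}

{\small\noindent\textbf{keywords} statistical learning theory, ill-posed problems, Tikhonov regularization, norm consistency, Banach spaces, Baire category}

\section{Introduction}

A regression algorithm receives positions $\x_i\in\X$ and labels $y_i=f(\x_i)+b_i$, where $f$ is unknown and the $b_i$ are noise. Most of learning theory asks the algorithm to predict new labels well. Rudin \cite{Rudin} asked for more. She called an algorithm \emph{stable} if its output converges to $f$ itself, in the norm of the space where $f$ lives. For $f$ in a Reproducing Kernel Hilbert Space (RKHS) $\H$, she studied the minimizer of
\[
\frac1N\sumi (g(\x_i)-y_i)^2+\lambda\|g\|_\H^2
\]
in two regimes. In the first, the data are iid and $N\to\infty$ with $N\lambda^3\to\infty$. In the second, the positions are fixed and the noise shrinks, as in the theory of inverse problems. In both, $\lambda\to0$.

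Later work developed the connection with inverse problems \cite{DV}, weakened the condition to $N\lambda^2\to\infty$ \cite{SZ}, and found rates in scales of Hilbert norms \cite{FS}. Combettes, Salzo and Villa \cite{CSV} treated reflexive Banach spaces with totally convex penalties, and Joseph and Rajan \cite{JR} recently considered convex penalties on non-reflexive spaces. These results give sufficient conditions for a given functional to work. They leave the underlying questions open. For which classes of functions, and which metrics, does a stable algorithm exist at all? When one exists, can it be obtained by regularization? Are the statistical regime and the inverse problem regime different? We answer these questions for continuous functions on a compact domain.

Throughout, $\X$ is a compact metric space, and $U_1,U_2,\dots$ is a base of nonempty open sets. A \emph{learning problem} $(\F,\theta)$ consists of a nonempty Borel set $\F\subset C(\X)$ and a Borel map $\theta$ from $\F$ to a separable metric space $(M,d)$. We know that $f\in\F$, and we want to find $\theta(f)$. The main example is a separable Banach space $\F=M=\B$ with $\theta$ the identity. But $\theta(f)$ may also be a derivative of $f$, a vector of coefficients, or the answer to a yes/no question.

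We call a data stream \emph{admissible} for $f$ if, almost surely, every $U_k$ contains $\x_i$ for infinitely many $i$, and if for some filtration $(\mathcal A_i)$ and some constant $\sigma$,
\[
\x_i \text{ is } \mathcal A_{i-1}\text{-measurable},\quad b_i \text{ is } \mathcal A_i\text{-measurable},
\]
\[
\E(b_i|\mathcal A_{i-1})=0,\qquad \E(b_i^2|\mathcal A_{i-1})\le\sigma^2 .
\]
The positions may thus be chosen by an adversary who knows $f$ and the past, and who visits some regions arbitrarily rarely. Iid data with $\E(y|\x)=f(\x)$ and bounded conditional variance are admissible when the marginal $\mu$ of $\x$ has full support. Some such exploration is needed, since otherwise the data need not determine $f$.

Our criterion uses a very weak kind of convergence. We write $g_n\rto f$, and speak of \emph{range convergence}, if for every nonempty open $U\subset\X$,
\[
\liminf_n\,\sup_U g_n\ \ge\ \sup_U f \qquad\text{and}\qquad \limsup_n\,\inf_U g_n\ \le\ \inf_U f .
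\]
A subset of $\F$ is \emph{range-closed} if it contains all its range limits that lie in $\F$. A \emph{penalty} is a function $\Omega:\F\to[0,\infty)$. It is a \emph{stabilizer} if, for $g_n,f\in\F$,
\[
g_n\rto f\ \text{ and }\ \limsup_n\Omega(g_n)\le\Omega(f)\quad\Longrightarrow\quad\theta(g_n)\to\theta(f).
\]

We consider two algorithms. The first averages the residuals locally before squaring them. Its data term is a nonnegative quadratic form in the residuals, and it needs no schedule for $\lambda$ and no knowledge of $\sigma$. The second is the usual one.

\noindent\hrulefill\\
\noindent\textbf{Main Algorithm} (Pooled Regularized Least Squares):\\
Let $N_k$ be the number of $i\le N$ with $\x_i\in U_k$, and let $r_k(g)$ be the mean of $g(\x_i)-y_i$ over these $i$ (zero if there are none). Output $f_N\in\F$ that minimizes, to within $1/N$,
\[
\sum_{k=1}^N 2^{-k}\sqrt{N_k}\;r_k(g)^2+\Omega(g).
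\]
\noindent\textbf{Classical Algorithm}:\\
Given $\lambda_N>0$, output $f_N\in\F$ that minimizes, to within $\lambda_N/N$,
\[
\frac1N\sumi(g(\x_i)-y_i)^2+\lambda_N\Omega(g).
\]
\noindent\hrulefill

\begin{theorem}
For a learning problem $(\F,\theta)$, the following are equivalent.
\begin{description}
\item[(a)] For each marginal $\mu$ of full support there is an algorithm, which may depend on $\mu$, whose output tends to $\theta(f)$ in probability for all $f\in\F$ and all iid data with marginal $\mu$, bounded labels and $\E(y|\x)=f(\x)$.
\item[(b)] For each open $O\subset M$, the set $\theta^{-1}(O)$ is a countable union of range-closed subsets of $\F$.
\item[(c)] There is a stabilizer.
\item[(d)] For some penalty, the Main Algorithm gives $\theta(f_N)\to\theta(f)$ almost surely, for all $f\in\F$ and all admissible data streams.
\end{description}
Every stabilizer works in \textbf{(d)}. If the conditions fail, then the marginals that admit an algorithm as in \textbf{(a)} form a meagre set in the weak topology of probability measures.

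Suppose also that every $U_k$ contains a nonempty connected open set. Then the conditions are equivalent to:
\begin{description}
\item[(e)] For each dense sequence $(\x_i)$ there are maps $R_N:\R^N\to M$ such that $R_N(\mathbf y^N)\to\theta(f)$ whenever $f\in\F$ and $\max_{i\le N}|y^N_i-f(\x_i)|\le1/N$ for all $N$.
\end{description}
\end{theorem}
\noindent\hrulefill

We call the problem \emph{learnable} when \textbf{(a)}--\textbf{(d)} hold. The connectedness assumption holds for the closure of any bounded open subset of $\R^n$, and for any compact manifold. On these domains, the statistical regime \textbf{(a)} and the inverse problem regime \textbf{(e)} can solve exactly the same problems.

From now on, $\B\subset C(\X)$ is a separable Banach space with $\|f\|_\infty\le\kappa\|f\|$, and $K$ is its closed unit ball. By the Lusin--Souslin theorem \cite[15.1]{Kechris}, $\B$ with the identity map is a learning problem. We say that $\B$ is learnable if this problem is.

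\noindent\hrulefill
\begin{theorem}
The following are equivalent.
\begin{description}
\item[(i)] $\B$ is learnable.
\item[(ii)] For each dense sequence $(\x_i)$ there are maps $R_N:\R^N\to\B$, not necessarily continuous or measurable, with $\|R_N(f(\x_1),\dots,f(\x_N))-f\|\to0$ for all $f\in\B$.
\item[(iii)] There is a constant $c$ such that $\|f\|\le c\,\sup_n\|g_n\|$ whenever $f,g_n\in\B$ and $g_n\to f$ pointwise on some dense subset of $\X$.
\item[(iv)] $\B$ has an equivalent norm whose square is a stabilizer.
\end{description}
\end{theorem}
\noindent\hrulefill

The last theorem says when pooling is unnecessary. We call the Classical Algorithm \emph{stable} if $\theta(f_N)\to\theta(f)$ in probability for all $f\in\F$ and all admissible iid data. A class has \emph{finite capacity} if it is uniformly bounded and its fat-shattering dimension is finite at every scale. For a uniformly bounded class this means that its Rademacher averages $\rho_N$, defined in Section 2, tend to zero.

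\noindent\hrulefill
\begin{theorem}
\textbf{(i)} Let $(\F,\theta)$ be learnable, and let $\F$ be a countable union of classes of finite capacity. Then there are a penalty and numbers $\eta_N\to0$ such that the Classical Algorithm is stable whenever $\lambda_N\to0$ and $\eta_N/\lambda_N\to0$.

\noindent\textbf{(ii)} The Classical Algorithm is stable on $\B$ for some penalty and some deterministic sequence $\lambda_N\to0$ if and only if $\B$ is learnable and $K$ has finite capacity. In that case one may use the squared norm of Theorem 2, with any $\lambda_N\to0$ such that $\rho_N(K)/\lambda_N\to0$.
\end{theorem}
\noindent\hrulefill

Here are some consequences. Every separable reflexive space is learnable, and so are $C^k$ and $W^{1,1}$. The space $C[0,1]$ is learnable, but no penalty makes the Classical Algorithm stable on it. Functions with $\sum_k w_k|\hat f(k)|<\infty$, where $w_k\ge1$, are learnable in that norm if and only if $w_k\to\infty$. There is a smooth dictionary of finite capacity whose $\ell_1$ coefficients are uniquely determined by $f$ and yet are not learnable. For an RKHS, the Main Algorithm with the usual penalty converges in norm on every admissible stream.

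The closest earlier characterizations come from two separate traditions. For deterministic inverse problems with one known operator, Vinokurov \cite{Vin} related regularizability to the first Baire class, and Vinokurov, Petunin and Plichko \cite{VPP} related it to norming subspaces. In statistics, Le Cam and Schwartz \cite{LS} gave an abstract criterion for the existence of consistent estimators from iid samples. Dembo and Peres \cite{DP}, Ermakov \cite{Erm} and Boeken et al.\ \cite{BSGM} characterized testable hypotheses by $F_\sigma$ conditions on sets of distributions, under assumptions on the densities or on the tests. The form of condition \textbf{(b)} comes from these works, and for one fixed marginal our impossibility argument is of their type. The renorming in Theorem 2 is Kadec's, in the form of Davis and Johnson \cite{DJ}. Fitting local averages of residuals goes back to Nemirovski \cite{Nem}; see also \cite{DK}. What is new, to our knowledge, is that a single explicit topology on functions governs all designs at once. This is what lets us pass from a separate algorithm for each known marginal to one penalty that works for every design.

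Section 2 collects facts about range convergence and capacity. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, and the examples are worked out in Section 6.

\section{Range Convergence and Capacity}

Range convergence is convergence in the topology generated by the sets $\{g:\sup_{U_k}g>a\}$ and $\{g:\inf_{U_k}g<a\}$ with $a$ rational. This topology has a countable base, so closures can be described by sequences. It is weaker than the uniform topology, and the balls $\{\|g\|_\infty\le j\}$ are closed in it. Limits are not unique: on an interval, $\cos nx\rto f$ for every continuous $f$ with $|f|\le1$. We use the following facts.

\begin{description}
\item[(F1)] \textit{$g_n\rto f$ if and only if, for every $k$,}
\[
\liminf_n\,\sup_{U_k}(g_n-f)\ \ge\ 0\ \ge\ \limsup_n\,\inf_{U_k}(g_n-f).
\]
One direction follows from $\sup_U(g_n-f)\ge\sup_Ug_n-\sup_Uf$. For the other, given $a<\sup_Uf$, choose $U_k\subset U$ on which $f>a$. Then $\sup_Ug_n\ge a+\sup_{U_k}(g_n-f)$. Infima are symmetric. In particular, translations and nonzero dilations are homeomorphisms.

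\item[(F2)] \textit{If for each $k$ there are probability measures $\nu_n$ on $U_k$ with $\int(g_n-f)\,d\nu_n\to0$, then $g_n\rto f$.} This is immediate from (F1). It applies to pointwise convergence on a dense set, and to convergence in $L^2(\mu)$ when $\mu$ has full support.

\item[(F3)] \textit{Let $g_n\rto f$. If $e_n\to e$ uniformly, then $g_n-e_n\rto f-e$. If $g_n\to g$ uniformly, then $g=f$.} Both follow from (F1). In the second case, the continuous function $g-f$ satisfies $\sup_{U_k}(g-f)\ge0\ge\inf_{U_k}(g-f)$ for all $k$.

\item[(F4)] \textit{Let $a_{j,n},a_j\ge0$. If $\liminf_na_{j,n}\ge a_j$ for each $j$, and $\limsup_n\sum_ja_{j,n}\le\sum_ja_j<\infty$, then $a_{j,n}\to a_j$ for each $j$.} To see this, apply Fatou's lemma to all terms but one.
\end{description}

Both algorithms have measurable versions. Choose a countable set of $g\in\F$ for which the pairs $(g,\Omega(g))$ are dense in the graph of $\Omega$ in $C(\X)\times\R$. This set gives the same infimum as $\F$, and we may output its first member that meets the tolerance. Our results hold for every measurable choice of outputs.\\

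\noindent\underline{def}\;\;\; A class $\G\subset C(\X)$ \textit{$\gamma$-shatters} a finite set $S$ if there are levels $t_\x$ such that, for every $s\in\{\pm1\}^S$, some $g_s\in\G$ has $s_\x(g_s(\x)-t_\x)>\gamma$ for all $\x\in S$. A uniformly bounded class has \textit{finite capacity} if, for each $\gamma>0$, the sets it $\gamma$-shatters have bounded size.\\

\noindent\underline{def}\;\;\; With independent random signs $\varepsilon_i$, put
\[
\rho_N(\G)=\sup\ \E\sup_{g\in\G}\Big|\frac1N\sumi\varepsilon_iw_ig(\x_i)\Big| ,
\]
where the outer supremum is over all laws of iid pairs $(\x_i,w_i)$ with $\E w_i^2\le1$.\\

\noindent\textbf{Capacity Theorem} (Alon, Ben-David, Cesa-Bianchi, Haussler \cite{ABCH}) \textit{A uniformly bounded class has finite capacity if and only if it is a uniform Glivenko--Cantelli class, that is, its empirical means converge to their expectations uniformly over the class and over all distributions.}\\

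By symmetrization \cite{LT}, this is equivalent to $\rho^1_N(\G)\to0$, where $\rho_N^1$ is the version of $\rho_N$ with $w_i\equiv1$. If $\G$ is bounded by $j$, then truncating $w_i$ at level $T$ and using the contraction principle gives $\rho^1_N\le\rho_N\le T\rho^1_N+j/T$. So finite capacity is equivalent to $\rho_N(\G)\to0$. In particular, it is preserved by finite unions, sums and dilations.

\section{Proof of Theorem 1}

We first prove the positive implications, and then show that nothing works when \textbf{(b)} fails.\\

\noindent\textbf{Constructing the Penalty: (b) $\Rightarrow$ (c).} Since $M$ has a countable base, there are range-closed sets $C_1,C_2,\dots$ such that every $\theta^{-1}(O)$, with $O$ open, is a union of some of them. Put
\begin{equation}\label{omega0}
\Omega_0(g)=\sum_j2^{-j}\,\mathbf 1\{g\notin C_j\}.
\end{equation}
Each term is lower semicontinuous for range convergence, and so is the sum. Suppose that $g_n\rto f$ and $\limsup\Omega_0(g_n)\le\Omega_0(f)$. By (F4), each indicator converges to its value at $f$. If $O$ is an open set containing $\theta(f)$, then $f\in C_j\subset\theta^{-1}(O)$ for some $j$, and so $g_n\in C_j$ for large $n$. Hence $\theta(g_n)\to\theta(f)$.\\

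\noindent\textbf{Convergence of the Main Algorithm: (c) $\Rightarrow$ (d).} Write $Q_N(g)$ for the data term. We claim that $Q_N(f)\to0$ almost surely.

Let $S_{k,n}$ be the sum of the $b_i$ over the first $n$ visits to $U_k$. The event that a given visit occurs at time $i$ belongs to $\mathcal A_{i-1}$. So $(S_{k,n})_n$ is a martingale, and $\E S_{k,n}^2\le n\sigma^2$. Doob's inequality gives
\[
\E\max_{2^l\le n<2^{l+1}}n^{-3/2}S_{k,n}^2\ \le\ 8\sigma^22^{-l/2}.
\]
Summing over $l\ge0$, we find that $n^{-3/2}S_{k,n}^2\to0$ almost surely, and that $S_k^*=\sup_nn^{-3/2}S_{k,n}^2$ has mean at most $28\sigma^2$. Thus $\sum_k2^{-k}S_k^*<\infty$ almost surely. Each $N_k$ tends to infinity, so by dominated convergence
\[
Q_N(f)=\sum_{k\le N,\;N_k>0}2^{-k}N_k^{-3/2}S_{k,N_k}^2\longrightarrow0 .
\]

Comparing $f_N$ with $f$ now gives
\[
Q_N(f_N)+\Omega(f_N)\le\Omega(f)+o(1).
\]
In particular $Q_N(f_N)$ is bounded. Since $N_k\to\infty$, both $r_k(f_N)$ and $r_k(f)$ tend to zero for each $k$. Their difference is an average of $f_N-f$ over points of $U_k$. By (F2) we have, for any penalty,
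\begin{equation}\label{basic}
f_N\rto f\quad\text{and}\quad\limsup_N\Omega(f_N)\le\Omega(f)\qquad\text{almost surely}.
\end{equation}
If $\Omega$ is a stabilizer, this gives \textbf{(d)}.

The implication \textbf{(d)} $\Rightarrow$ \textbf{(a)} is clear. Also, \textbf{(c)} $\Rightarrow$ \textbf{(e)} holds on every $\X$. Among the $g\in\F$ with $\max_{i\le N}|g(\x_i)-y_i|\le1/N$, choose $g_N$ minimizing $\Omega$ to within $1/N$, and put $R_N(\mathbf y)=\theta(g_N)$. (If there is no such $g$, define $R_N(\mathbf y)$ arbitrarily.) For labels as in \textbf{(e)}, we have $\Omega(g_N)\le\Omega(f)+1/N$ and $g_N(\x_i)\to f(\x_i)$ for each $i$. So (F2) and the stabilizer property apply.\\

\noindent\textbf{Impossibility.} We need two lemmas. The first is the key step. It shows that range convergence, weak as it is, cannot be told apart from ordinary weak convergence under a generic design. Here \emph{generic} means outside a meagre set.\\

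\noindent\textbf{Lemma 1.1.} \textit{For each $m\ge1$, let $(h_{m,n})_n$ be a uniformly bounded sequence in $C(\X)$ with $h_{m,n}\rto0$.
\begin{description}
\item[(1)] A generic probability measure $\mu$ on $\X$ has full support and is such that, for every $m$, a subsequence of $(h_{m,n})_n$ tends to $0$ weakly in $L^2(\mu)$.
\item[(2)] Under the connectedness assumption, a generic sequence $(\x_i)\in\X^{\mathbb N}$ is dense and is such that, for every $m$, a subsequence of $(h_{m,n})_n$ tends to $0$ at every $\x_i$.
\end{description}}

\begin{proof}
(1) The probability measures on $\X$ form a compact metrizable space. The sets $\{\mu:\mu(U_k)>0\}$ are open and dense, so full support is generic. Let $\phi_1,\phi_2,\dots$ be dense in the unit ball of $C(\X)$, and put
\[
G_{m,l}=\bigcup_{n\ge l}\Big\{\mu:\ \Big|\int\phi_i\,h_{m,n}\,d\mu\Big|<\frac1l\ \text{ for all }i\le l\Big\}.
\]
This set is open. To see that it is dense, take a finitely supported measure $\mu_0=\sum_za_z\delta_z$ and $\delta>0$. Let $V_z$ be the open ball of radius $\delta$ about $z$. For some $n\ge l$, the function $h=h_{m,n}$ satisfies $\sup_{V_z}h>-\delta$ and $\inf_{V_z}h<\delta$ for every $z$. So the convex hull of $h(V_z)$ meets $(-\delta,\delta)$, and there is a probability measure $\nu_z$ on at most two points of $V_z$ with $|\int h\,d\nu_z|<\delta$. For $\mu_\delta=\sum_za_z\nu_z$ we get
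\[
\Big|\int\phi_i\,h\,d\mu_\delta\Big|\le\delta+\omega_i(\delta)\,\sup_n\|h_{m,n}\|_\infty ,
\]
where $\omega_i$ is the modulus of continuity of $\phi_i$. Hence $\mu_\delta\in G_{m,l}$ for small $\delta$, and $\mu_\delta\to\mu_0$ as $\delta\to0$.

A generic $\mu$ therefore lies in every $G_{m,l}$. For each $m$, there is then a subsequence along which $\int\phi_ih_{m,n}\,d\mu\to0$ for all $i$. The subsequence is bounded, and the $\phi_i$ span a dense subspace of $L^2(\mu)$. So it tends weakly to zero.

(2) Dense sequences are generic in the product topology. Consider the set of sequences for which some $n\ge l$ has $|h_{m,n}(\x_i)|<1/l$ for all $i\le l$. It is open. To see that it is dense, let $V_1,\dots,V_l$ be nonempty open sets, which we may shrink to be connected. For large $n$, the interval $h_{m,n}(V_i)$ meets $(-1/l,1/l)$ for each $i\le l$, so suitable points $\x_i\in V_i$ exist. Now intersect over $m$ and $l$. \qed
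\end{proof}

The second lemma shows that a failure of \textbf{(b)} is witnessed by countably many sequences. Its proof uses the kernel construction familiar from Hurewicz-type theorems \cite[21.F]{Kechris}.\\

\noindent\textbf{Lemma 1.2.} \textit{Suppose that \textbf{(b)} fails. Then there are an integer $j\ge1$, a nonempty set $M_0\subset M$, a set $A\subset\F$, and functions $g_m\in\F$ and $f_{m,n}\in A$ with these properties.
\begin{description}
\item[(1)] The $g_m$ and the members of $A$ are bounded by $j$. Moreover $\theta(g_m)\in M_0$, while $d(\theta(f),M_0)\ge1/j$ for $f\in A$.
\item[(2)] For each $m$, $f_{m,n}\rto g_m$ as $n\to\infty$.
\item[(3)] Whenever $A=\bigcup_lE_l$, there are $l$ and $m$ such that every $f_{m,n}$ lies in the uniform closure of $E_l$.
\end{description}}

\begin{proof}
Let $O$ be an open set violating \textbf{(b)}, and let $M_0=M\setminus O$. This set is nonempty because $\F$ itself is range-closed. Call a set \emph{small} if it is covered by countably many range-closed sets contained in $\theta^{-1}(O)$. Countable unions of small sets are small, and $\theta^{-1}(O)$ is not small. So for some $j$ the set
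\[
A=\{f\in\F:\ \|f\|_\infty\le j,\ d(\theta(f),M_0)\ge1/j\}
\]
is not small. Being Borel in $C(\X)$, it is the image of a Polish space $\mathcal S$ under a continuous map $\pi$ \cite[13.7]{Kechris}.

Let $W$ be the union of all open $V\subset\mathcal S$ for which $\pi(V)$ is small. Countably many such $V$ cover $W$, so $\pi(W)$ is small. Hence $\mathcal S'=\mathcal S\setminus W$ is nonempty and closed. If an open set $V$ meets $\mathcal S'$, then $\pi(V\cap\mathcal S')$ is not small. Otherwise $\pi(V)\subset\pi(V\cap\mathcal S')\cup\pi(W)$ would be small, and $V$ would lie in $W$.

Let $V_1,V_2,\dots$ be a base of nonempty relatively open subsets of $\mathcal S'$. Since $\pi(V_m)$ is not small, its range closure in $\F$ contains a function $g_m$ with $\theta(g_m)\in M_0$. Choose $f_{m,n}\in\pi(V_m)$ with $f_{m,n}\rto g_m$. Then $\|g_m\|_\infty\le j$, and (1) and (2) hold. If $A=\bigcup_lE_l$, Baire's theorem in $\mathcal S'$ shows that $\pi^{-1}(E_l)\cap V_m$ is dense in $V_m$ for some $l$ and $m$. The continuity of $\pi$ gives (3). \qed
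\end{proof}

Now suppose that \textbf{(b)} fails. Apply Lemma 1.2, and then Lemma 1.1 with $h_{m,n}=f_{m,n}-g_m$. Fix any $\mu$ in the resulting generic set, and suppose that $T_N$ is an algorithm as in \textbf{(a)} for this $\mu$.

For $\|f\|_\infty\le j$, let the label at $\x$ be $\pm j$ with probabilities $(1\pm f(\x)/j)/2$. Then $\E(y|\x)=f(\x)$. Let $q_N(f)$ be the probability that $d(T_N,M_0)>1/(2j)$. It has the form
\begin{equation}\label{qN}
q_N(f)=\sum_{s\in\{\pm1\}^N}\int\psi_s(\x_1,\dots,\x_N)\prod_{i=1}^N\frac{1+s_if(\x_i)/j}{2}\;d\mu^N ,
\end{equation}
where the functions $0\le\psi_s\le1$ do not depend on $f$. (This also covers randomized algorithms.) Each integral is continuous along sequences that are bounded by $j$ and converge weakly in $L^2(\mu)$. This is clear when $\psi_s$ is a product of bounded functions of one variable. The general case follows because such products span a dense subspace of $L^1(\mu^N)$, and the other factor is bounded by $1$.

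By assumption, the sets
\[
E_l=\{f\in A:\ q_N(f)\ge1/2\text{ for all }N\ge l\}
\]
cover $A$. Take $l$ and $m$ from Lemma 1.2(3). For $N\ge l$, continuity gives first $q_N(f_{m,n})\ge1/2$ for all $n$. Passing to the weakly convergent subsequence, it then gives $q_N(g_m)\ge1/2$. But $\theta(g_m)\in M_0$, so $q_N(g_m)\to0$. This contradiction proves \textbf{(a)} $\Rightarrow$ \textbf{(b)} and the statement about meagre sets.

Finally, assume connectedness, and take a dense sequence from Lemma 1.1(2). Suppose that maps $R_N$ as in \textbf{(e)} exist. Let $E_l$ be the set of $f\in A$ such that $d(R_N(\mathbf y),M_0)>1/(2j)$ for all $N\ge l$ and all $\mathbf y$ with $\max_{i\le N}|y_i-f(\x_i)|\le1/N$. These sets cover $A$, since otherwise we could choose offending labels for infinitely many $N$. Take $l$ and $m$ from Lemma 1.2(3). For each $N\ge l$, some member of $E_l$ is within $1/N$ of $g_m$ at $\x_1,\dots,\x_N$. So $R_N$, applied to the exact values of $g_m$, stays at distance more than $1/(2j)$ from $\theta(g_m)$. This contradicts \textbf{(e)} and completes the proof. \qed

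\section{Proof of Theorem 2}

Let $\overline K$ be the range closure of $K$ in $\B$. For a countable dense set $D\subset\X$, let $K_D$ be the closure of $K$ in $\B$ under pointwise convergence on $D$.\\

\noindent\textbf{Lemma 2.1.} \textit{These conditions are equivalent:
\begin{enumerate}
\item $\overline K$ is bounded in $\B$.
\item Condition \textbf{(iii)} holds.
\item $K_D$ is bounded in $\B$ for every countable dense $D$.
\end{enumerate}}

\begin{proof}
1 $\Rightarrow$ 2 follows from (F2), and 2 $\Rightarrow$ 3 is clear. Suppose that 1 fails. Choose $f_m\in\B$ with $\|f_m\|\ge m$, and $g_{m,n}\in K$ with $g_{m,n}\rto f_m$. Lemma 1.1 gives one measure $\mu$ of full support such that each $f_m$ is a weak limit in $L^2(\mu)$ of members of $K$. Since $K$ is convex, Mazur's theorem shows that $f_m$ is also a strong limit. So it is the $\mu$-almost everywhere limit of a sequence in $K$. The set on which all these sequences converge has full measure, and thus contains a countable dense set $D$. Every $f_m$ lies in $K_D$, so 3 fails. \qed
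\end{proof}

For a single $D$, boundedness of $K_D$ is the norming condition of \cite{VPP}. The lemma shows that if it holds for each $D$, it holds with one constant.

Section 3 already gives \textbf{(iv)} $\Rightarrow$ \textbf{(i)}, and also \textbf{(i)} $\Rightarrow$ \textbf{(ii)}, because \textbf{(c)} $\Rightarrow$ \textbf{(e)} holds on every $\X$. Two implications remain.\\

\noindent\textbf{Exact Labels: (ii) $\Rightarrow$ (iii).} Suppose that \textbf{(iii)} fails. By Lemma 2.1, $K_D$ is unbounded for some $D=\{\x_1,\x_2,\dots\}$. Let $P_Nf=(f(\x_1),\dots,f(\x_N))$. We claim that for every $N$ and $\eta>0$ there is $u\in\B$ with
\begin{equation}\label{hump}
\|u\|\ge1,\qquad P_Nu=0,\qquad P_{N'}u\in\eta\,P_{N'}K\ \text{ for all }N'.
\end{equation}
Indeed, $P_{N'}K$ is a convex neighborhood of zero in the finite-dimensional space $P_{N'}\B$, so its closure lies in $2P_{N'}K$. Choose $w\in\frac\eta4K_D$ with $\|w\|\ge1+\eta$. For each $N'$ there is $w_{N'}\in\frac\eta2K$ with $P_{N'}w_{N'}=P_{N'}w$. Then $u=w-w_N$ satisfies (\ref{hump}), since $P_{N'}u=P_{N'}(w_{N'}-w_N)$.

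Suppose that maps $R_N$ as in \textbf{(ii)} exist. Start with $v_0=0$ and $N_0=1$. At step $j$, take $u_j$ from (\ref{hump}) with $N=N_{j-1}$ and $\eta=2^{-j}$. Choose $N_j>N_{j-1}$ so that
\[
\|R_{N_j}P_{N_j}(v_{j-1}+u_j)-(v_{j-1}+u_j)\|\le1/2 .
\]
Then choose $h_j$ with $\|h_j\|\le2^{-j}$ and $P_{N_j}h_j=P_{N_j}u_j$, and put $v_j=v_{j-1}+h_j$.

Let $v=\lim v_j$. For $l>j$ we have $P_{N_j}h_l=0$, so $P_{N_j}v=P_{N_j}(v_{j-1}+u_j)$. Therefore
\[
\|R_{N_j}P_{N_j}v-v\|\ \ge\ \|u_j\|-\frac12-\|v-v_{j-1}\|\ \ge\ \frac12-2^{1-j}.
\]
So $v$ is not recovered, a contradiction.\\

\noindent\textbf{Renorming: (iii) $\Rightarrow$ (iv).} For $0<t<1$, the map $(f,g)\mapsto tf+(1-t)g$ is range-continuous in each variable separately, by (F1). Taking closures one variable at a time shows that $\overline K$ is convex. It is also symmetric and norm-closed, and $K\subset\overline K\subset cK$ for some $c$ by Lemma 2.1. So $\overline K$ is the unit ball of an equivalent norm $\|\cdot\|_0$, which is lower semicontinuous for range convergence.

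Choose finite-dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union, and put
\[
d_j(f)=\min_{e\in E_j}\|f-e\|_0,\qquad\|f\|_*=\sum_{j\ge0}2^{-j}d_j(f).
\]
This is a norm with $\|f\|_0\le\|f\|_*\le2\|f\|_0$. Suppose that $g_n\rto f$ and $\limsup\|g_n\|_*\le\|f\|_*$. Then $(g_n)$ is bounded in $\B$.

Fix $j$, and choose $e_n\in E_j$ with $d_j(g_n)=\|g_n-e_n\|_0$. The $e_n$ are bounded. So there is a subsequence along which $d_j(g_n)$ tends to its lower limit and $e_n$ converges in norm to some $e\in E_j$. Along it $g_n-e_n\rto f-e$, by (F3). Hence
\[
d_j(f)\le\|f-e\|_0\le\liminf_nd_j(g_n).
\]
By (F4), $d_j(g_n)\to d_j(f)$ for every $j$. Given $\delta>0$, choose $j$ with $d_j(f)<\delta$. All but finitely many $g_n$ then lie within $\delta$ of a bounded subset of $E_j$. So $(g_n)$ is relatively compact in $\B$. By (F3) its only cluster point is $f$, and therefore $\|g_n-f\|\to0$. Thus $\|\cdot\|_*^2$ is a stabilizer. \qed

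\section{Proof of Theorem 3}

The following lemma lets us add a capacity term to a stabilizer without spoiling it.\\

\noindent\textbf{Lemma 3.1.} \textit{The range closure of a class $\G$ of finite capacity has finite capacity.}

\begin{proof}
The closure is uniformly bounded. Suppose that it $\gamma$-shatters $\x_1,\dots,\x_m$, with levels $t_i$ and functions $g_s$. Choose disjoint open sets $V_i\ni\x_i$ on which $s_i(g_s-t_i)>\gamma$ for all $s$.

We treat the sign patterns one at a time. For a pattern $s$, consider the functions $h$ such that, for each $i$, $s_i(h-t_i)>\gamma$ somewhere in $V_i$. They form a range-open set containing $g_s$, so this set contains some $h_s\in\G$. Shrink each $V_i$ to a nonempty open set on which $s_i(h_s-t_i)>\gamma$, and go on to the next pattern. At the end, one point from each $V_i$ gives a set of size $m$ that is $\gamma$-shattered by $\G$. \qed
\end{proof}

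\noindent\textbf{Sufficiency.} Write $\E_N$ for the empirical mean, and put
\[
\ell_g(\x,y)=g(\x)^2-2y\,g(\x),
\]
\[
\Delta_N(\G)=\sup_{g\in\G}|(\E_N-\E)g^2|+2\sup_{g\in\G}|(\E_N-\E)\,yg| .
\]
If $\G$ is bounded by $j$, symmetrization and contraction \cite{LT} give
\begin{equation}\label{dev}
\E\,\Delta_N(\G)\le\big(8j+4\sqrt{\E y^2}\big)\,\rho_N(\G).
\end{equation}
In both parts of the theorem we find a stabilizer $\Omega$, numbers $\eta_N\to0$ that do not depend on the distribution, and random variables $W_N\ge0$ such that
\begin{equation}\label{unif}
|(\E_N-\E)\ell_g|\le W_N\,(1+\Omega(g))\ \text{ for all }g\in\F,\qquad\E W_N=O(\eta_N).
\end{equation}

For \textbf{(i)}, let $\F=\bigcup_l\G_l$ with each $\G_l$ of finite capacity. Let $\F_j$ be the range closure in $\F$ of $(\G_1\cup\dots\cup\G_j)\cap\{\|g\|_\infty\le j\}$. These classes increase to $\F$, are bounded by $j$, and have finite capacity by Lemma 3.1. The function $J(g)=\min\{j:g\in\F_j\}$ is lower semicontinuous for range convergence. With $\Omega_0$ from (\ref{omega0}), fact (F4) shows that $\Omega=\Omega_0+J^4$ is a stabilizer. Omitting empty classes, put
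\[
W_N=\sum_jj^{-4}\Delta_N(\F_j),\qquad\eta_N=\sum_jj^{-3}\rho_N(\F_j).
\]
Since $\rho_N(\F_j)\le j$, dominated convergence gives $\eta_N\to0$. Now (\ref{unif}) follows from (\ref{dev}).

For \textbf{(ii)}, take $\Omega=\|\cdot\|_*^2$. By homogeneity, $|(\E_N-\E)\ell_g|\le(1+\|g\|^2)\Delta_N(K)$. So (\ref{unif}) holds with $\eta_N=\rho_N(K)$, and with $W_N$ a constant multiple of $\Delta_N(K)$.

The empirical risk differs from $\E_N\ell_g$ by a term that does not depend on $g$, and $\E\ell_g-\E\ell_f=\|g-f\|^2_{L^2(\mu)}$. Comparing $f_N$ with $f$ and using (\ref{unif}), we obtain
\[
\|f_N-f\|^2_{L^2(\mu)}+(\lambda_N-W_N)\,\Omega(f_N)\le(\lambda_N+W_N)\,\Omega(f)+2W_N+\lambda_N/N .
\]
By assumption $W_N/\lambda_N\to0$ in probability. So every subsequence has a further subsequence along which this holds almost surely. Along it, $\limsup\Omega(f_N)\le\Omega(f)$ and $f_N\to f$ in $L^2(\mu)$. By (F2) and the stabilizer property, $\theta(f_N)\to\theta(f)$ almost surely along it. This proves convergence in probability.\\

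\noindent\textbf{Necessity.} If the Classical Algorithm is stable on $\B$, then $\B$ is learnable by Theorem 1\textbf{(a)}. Suppose now that $K$ does not have finite capacity. Fix any penalty $\Omega$ and any sequence $\lambda_N\to0$. We construct a distribution on which the algorithm fails.

By Baire's theorem, some set $\{\Omega\le\Lambda\}$ is dense in a closed ball of $\B$, with center $f$ and radius $2r$, say. We may assume that $\kappa r\le1/2$. The labels will be $y=f(\x)\pm1$, with independent fair signs.

For a finite set $\Gamma\subset\X$, let $K^\Gamma=\{h\in K:h=0\text{ on }\Gamma\}$. The functions that vanish on $\Gamma$ form a closed subspace of finite codimension. So $K$ lies in the sum of a multiple of $K^\Gamma$ and a bounded finite-dimensional set. The latter has finite capacity, and hence $K^\Gamma$ does not. Thus for some $\gamma(\Gamma)>0$, the class $K^\Gamma$ shatters arbitrarily large sets at scale $\gamma(\Gamma)$. Replacing $g_s$ by $(g_s-g_{-s})/2$, we may take all the levels to be zero.

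Let $z_1,z_2,\dots$ be dense in $\X$, and put $N_0=1$. At step $j\ge1$, define
\[
\Gamma_j=\{z_1,\dots,z_j\}\cup S_1\cup\dots\cup S_{j-1},\qquad p_j=4^{-j}/N_{j-1},
\]
\[
a_j=p_j\gamma(\Gamma_j)/4,\qquad t_j=\min(r,a_j/\kappa^2).
\]
Choose $N_j>N_{j-1}$ with
\[
p_jN_j\ge j\qquad\text{and}\qquad(\Lambda+1)\lambda_{N_j}<t_ja_j/2 .
\]
Then choose a set $S_j$ of at least $jN_j^2$ points that $K^{\Gamma_j}$ shatters at scale $\gamma(\Gamma_j)$ with zero levels. Let $\nu_j$ be uniform on $S_j$, and put
\[
\mu=p_0\delta_{z_1}+\sum_{j\ge1}p_j(\delta_{z_j}+\nu_j),
\]
where $p_0$ makes the total mass one. This measure has full support.

Draw $N=N_j$ positions from this mixture. With probability at least $1-4^{-j}-1/j-4/j$, three things happen. No position comes from a component of index greater than $j$. The positions drawn from $\nu_j$ are distinct. There are at least $p_jN/2$ of them, by Chebyshev's inequality. On this event, all the other positions lie in $\Gamma_j$.

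On the same event, let $g$ be any function with $\|g-f\|\le r$. Its residuals $e_i=y_i-g(\x_i)$ satisfy $|e_i|\ge1/2$. By shattering, there is $h\in K^{\Gamma_j}$ with $e_ih(\x_i)\ge\gamma(\Gamma_j)/2$ at every position drawn from $\nu_j$. So $\frac1N\sum_ie_ih(\x_i)\ge a_j$. Writing $\widehat R$ for the empirical risk, we get
\[
\widehat R(g+t_jh)\le\widehat R(g)-2t_ja_j+t_j^2\kappa^2\le\widehat R(g)-t_ja_j .
\]
Since $\|g+t_jh-f\|\le2r$, there is a nearby $g'$ with $\Omega(g')\le\Lambda$ and $\widehat R(g')\le\widehat R(g)-t_ja_j/2$. Then
\[
\widehat R(g')+\lambda_N\Omega(g')+\lambda_N/N<\widehat R(g)+\lambda_N\Omega(g),
\]
so $g$ cannot be the output. Hence $P\{\|f_{N_j}-f\|>r\}\to1$, and the algorithm is not stable. \qed

\section{Examples}

\noindent\textbf{Hilbert Spaces.} Let $\H$ be an RKHS with a continuous kernel. Its balls are weakly compact and equicontinuous, so a bounded sequence has a subsequence that converges both weakly and uniformly. By (F3), a bounded sequence with $g_n\rto f\in C(\X)$ therefore has $f\in\H$ and tends to $f$ weakly. If also $\limsup\|g_n\|_\H\le\|f\|_\H$, it converges in norm. So $\|\cdot\|_\H^2$ is a stabilizer, and the Main Algorithm converges in $\H$ on every admissible stream. Since $\rho_N(K)\le\kappa/\sqrt N$, the argument of Section 5 recovers the known condition $N\lambda_N^2\to\infty$ for the Classical Algorithm.

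One need not even know which space contains $f$. Let $\H_1,\H_2,\dots$ be such spaces, with each norm set to $+\infty$ outside its space. We have just seen that these extended norms are lower semicontinuous for range convergence. The space $C(\X)$ clearly satisfies condition \textbf{(iii)} of Theorem 2, so it has a stabilizer $\Omega_0$ of the form (\ref{omega0}). Run the Main Algorithm on $C(\X)$ with
\[
\Omega(g)=\Omega_0(g)+\sum_j2^{-j}\arctan\|g\|_{\H_j}.
\]
By (\ref{basic}) and (F4), almost surely $f_N\to f$ uniformly and $\|f_N\|_{\H_j}\to\|f\|_{\H_j}$ for every $j$. So the output converges in the norm of every $\H_j$ that contains $f$.\\

\noindent\textbf{Classical Banach Spaces.} A reflexive $\B$ satisfies \textbf{(iii)} with $c=1$. A bounded sequence has a weakly convergent subsequence, whose limit agrees with $f$ on a dense set and hence everywhere.

For $C^k([0,1]^n)$ with $k\ge1$, bounded sets are equicontinuous, so convergence on a dense set is uniform. Each $\|\partial^\alpha f\|_\infty$ is a supremum of difference quotients, so \textbf{(iii)} holds. For $W^{1,1}[0,1]$ with the norm $\|f\|_\infty+\int|f'|$, both terms can be computed as suprema over finite subsets of any dense set, so \textbf{(iii)} holds again.

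The unit balls of these last two spaces have finite capacity. The first is uniformly Lipschitz. For the second, alternating signs on $m$ shattered points require variation at least $2\gamma(m-1)$. So the Classical Algorithm is stable on both after renorming. The ball of $C[0,1]$ shatters every finite set at scale $1/2$, so there the Classical Algorithm fails for every penalty, although the Main Algorithm succeeds.\\

\noindent\textbf{Summable Fourier Coefficients.} On the circle, let $\B$ consist of the real functions with $\|f\|=\sum_kw_k|\hat f(k)|<\infty$, where $w_k=w_{-k}\ge1$. If $w_k\to\infty$, the ball is equicontinuous, and \textbf{(iii)} follows from Fatou's lemma. Otherwise $w_k\le W$ along a subsequence, and along it $\cos kx\rto u$ for every trigonometric polynomial $u$ with $|u|\le1$. Such polynomials have unbounded norms, as the uniformly bounded partial sums of $\sum\sin(kx)/k$ show. So $\overline K$ is unbounded. Thus $\B$ is learnable if and only if $w_k\to\infty$.

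For $w_k\equiv1$ the failure does not depend on singular marginals: no single algorithm $T_N$ works for all positive continuous densities $p$. To see this, use labels $\pm1$, and consider the pairs $(p,f)$ with $\|f\|_\infty<1$. They form a Baire space in the topology of $C(\X)\times\B$. Let $E_l$ be the set of pairs for which $P\{\|T_N\|\le l\}\ge1/2$ for all $N\ge l$. As in (\ref{qN}), these probabilities are continuous under bounded weak convergence of $p$ and $pf$. If $T_N$ always converges, the closed sets $E_l$ cover the space, so one of them has an interior point $(p,f)$. Fix a small $\eta>0$. For every $u$ as above and all large $n$, the set $E_l$ contains the pair
\[
p_n\propto p\,(1+\eta u\cos nx),\qquad f_n=f+\eta\cos nx .
\]
Now $p_n\to p$ and $p_nf_n\to p\,(f+\eta^2u/2)$ weakly. So $(p,f+\eta^2u/2)\in E_l$, which forces $\|f+\eta^2u/2\|\le l$ for every $u$. This is impossible.\\

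\noindent\textbf{Finite Capacity Is Not Enough.} List the functions $2^{-k}\cos kx$, $k\ge1$, without repetition as $e_m$ and $e_{m,n}$, for $m,n\ge1$. Take the dictionary consisting of all $e_m/m$ and all $e_m+e_{m,n}$. Let $\B$ be the space of its combinations with summable coefficients, with the $\ell_1$ norm of the coefficients. The coefficients are unique: the Fourier components along the $e_{m,n}$ determine those of the second family, and the components along the $e_m$ then determine the rest. The unit ball is uniformly Lipschitz, so it has finite capacity. But $e_m+e_{m,n}$ has norm $1$ and tends uniformly to $e_m$, which has norm $m$. So \textbf{(iii)} fails, and for some dense sequence of positions the coefficients cannot be recovered in $\ell_1$ even from exact labels.\\

\noindent\textbf{The Two Regimes on a Disconnected Domain.} The connectedness assumption in Theorem 1 cannot be dropped. Let $\X=\{0,1\}^{\mathbb N}$ and $\F=C(\X)$. Let $A$ be the set of functions with values in the Cantor set $E\subset\R$, and let $\theta$ be the indicator of $A$. Condition \textbf{(e)} holds: answer yes when all the labels are within $1/N$ of $E$.

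Suppose that $A$ were a countable union of range-closed sets. By Baire's theorem, one of them would contain a uniform neighborhood in $A$ of some locally constant $f\in A$. Say $f=a$ on a nonempty clopen set $U$, and choose $b\in E\setminus\{a\}$ close to $a$. Let $g_n$ be $f$ changed to $b$ at those points of $U$ whose $n$th digit is $1$. Then $g_n\rto f+(t-a)\mathbf 1_U$ for every $t$ between $a$ and $b$. Taking $t\notin E$ gives a limit outside $A$. So \textbf{(b)} fails.

\section{Conclusion}

For continuous regression functions on a compact domain, we have characterized the problems that admit a stable algorithm, and shown that regularization solves all of them. If a problem can be solved for each marginal separately, then one penalty solves it for every exploring design, whether random or adaptive. In a Banach space, this penalty can be chosen convex, and noise is never the obstruction.

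The results also separate two roles of the regularization term. One is to limit capacity, which the ordinary empirical risk requires but pooled residuals do not. The other is to upgrade range convergence to convergence in the desired metric, and it is this role that decides whether stability is possible. The squared norm of an RKHS happens to play both.

Our theorems are qualitative. They give no rates, and outside the Banach setting the penalty need not be convex or computable. It would be interesting to know whether the analogous statements hold for natural classes of discontinuous functions.

\begin{thebibliography}{99}

\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \textit{J. ACM} 44 (1997).

\bibitem{BSGM} P. Boeken, E. Skapinakis, K. Genin, J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946 (2026).

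\bibitem{CSV} P. L. Combettes, S. Salzo, S. Villa. Regularized learning schemes in feature Banach spaces. \textit{Anal. Appl.} 16 (2018). arXiv:1410.6847.

\bibitem{DK} P. L. Davies, A. Kovac. Local extremes, runs, strings and multiresolution. \textit{Ann. Statist.} 29 (2001).

\bibitem{DJ} W. J. Davis, W. B. Johnson. A renorming of nonreflexive Banach spaces. \textit{Proc. Amer. Math. Soc.} 37 (1973).

\bibitem{DP} A. Dembo, Y. Peres. A topological criterion for hypothesis testing. \textit{Ann. Statist.} 22 (1994).

\bibitem{DV} E. De Vito, L. Rosasco, A. Caponnetto, U. De Giovannini, F. Odone. Learning from examples as an inverse problem. \textit{J. Mach. Learn. Res.} 6 (2005).

\bibitem{Erm} M. Ermakov. On consistent hypothesis testing. arXiv:1403.6296.

\bibitem{FS} S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \textit{J. Mach. Learn. Res.} 21 (2020).

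\bibitem{JR} D. K. Joseph, M. P. Rajan. Regularization of statistical inverse problems on non-reflexive Banach spaces. arXiv:2608.17533 (2026).

\bibitem{Kechris} A. S. Kechris. \textit{Classical Descriptive Set Theory}. Springer (1995).

\bibitem{LS} L. Le Cam, L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. \textit{Ann. Math. Statist.} 31 (1960).

\bibitem{LT} M. Ledoux, M. Talagrand. \textit{Probability in Banach Spaces}. Springer (1991).

\bibitem{Nem} A. Nemirovski. Nonparametric estimation of smooth regression functions. \textit{Soviet J. Comput. Systems Sci.} 23 (1985).

\bibitem{Rudin} C. Rudin. Stability analysis for regularized least squares regression. arXiv preprint (February 2005).

\bibitem{SZ} S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \textit{Constr. Approx.} 26 (2007).

\bibitem{Vin} V. A. Vinokurov. On the notion of regularizability of discontinuous mappings. \textit{Zh. Vychisl. Mat. Mat. Fiz.} 11 (1971).

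\bibitem{VPP} V. A. Vinokurov, Yu. I. Petunin, A. N. Plichko. Measurability and regularizability of mappings inverse to continuous linear operators. \textit{Mat. Zametki} 26 (1979).

\end{thebibliography}

\end{document}
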